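# A Short Proof of the Capacity Theorem for Cognitive Interference Channels with State Known at the Cognitive Transmitter and Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

The cognitive interference channel of Duan and Liang is revisited. One message is known to both transmitters and decoded by both receivers, a second is sent from transmitter 2 to receiver 2, and the channel depends on an i.i.d. state. When the state is known noncausally at transmitter 2 and at receiver 2, a short proof of their capacity theorem for the discrete memoryless channel is given, including the cardinality bound. Achievability is proved by one union bound whose four terms give the four inequalities of the region, without typical sets, bin rates or Fourier–Motzkin elimination. The converse rests on one inequality, applied first to the channel and then to the channel with the output of receiver 2 deleted. The Gaussian capacity region for the same scenario is also recovered, as is their main inner bound for the discrete memoryless channel with state known only at transmitter 2.

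## 1 Introduction

In a cognitive interference channel, one transmitter knows the message of the other and can help to deliver it. When the cognitive receiver decodes both messages and there is no state, the capacity region is given in [1]. A state known in advance to the transmitter is handled, on a single link, by the coding of Gel'fand and Pinsker [2] and its Gaussian form due to Costa [3].

Duan and Liang [4] combined these features. Their one capacity theorem that holds for every discrete memoryless channel is [4, Theorem 12], in which transmitter 2 and receiver 2 know the state. We take it as their main theorem, and we know of no proof of it other than theirs. Its direct part specializes a general inner bound, which uses three auxiliary variables, three binning steps and eight rate constraints, from which five auxiliary rates are eliminated. Its converse follows Lapidoth and Wang [5]. It bounds the common rate by a telescoping sum, and the sum rate by a separate, longer calculation that uses the Csiszár sum identity twice.

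In this paper, we shorten both parts. For achievability, we use the fact that receiver 2 can compute from the state the inputs that each message pair would produce. It can therefore decode by maximum likelihood, with no search for an auxiliary codeword. We also fix the rate split in advance: all of the rate that receiver 1 can decode beyond $R_1$ carries a residue of the second message. Each of the four kinds of error then gives one inequality of the region.

For the converse, we obtain the sum-rate bound from a single telescoping sum. That bound involves no decoder, so it remains true when the output of receiver 2 is replaced by a constant. It then becomes the bound on $R_1$, which needs no calculation of its own.

The tools are known. We choose auxiliary codewords by the exponential functional representation of Li and El Gamal [6], and receiver 1 uses the Gel'fand–Pinsker decoder of Li and Anantharam [7]. Liu and Li [8] developed this method for general networks. The telescoping form of the sum identity was advocated by Kramer [9] and used for a related broadcast channel in [10]. Our two candidate auxiliary variables, and the idea of choosing between them according to the code, come from [5] and [4]. Our contribution is the shorter argument built from these tools. Beyond elementary probability and information inequalities, the proof of the main theorem cites only the support lemma.

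Section 2 gives the model and Section 3 the main theorem, whose proof is completed in Appendices A and B. Sections 4 and 5, which are not needed for it, treat Gaussian channels and the general inner bound. Section 6 concludes.

## 2 Channel Model

**Definition 1.** The discrete memoryless channel has inputs $X_1,X_2$, state $S$ and outputs $Y,Z$, all on finite alphabets, and transition law $P_{YZ|X_1X_2S}$. The state is i.i.d. with law $P_S$.

**Definition 2.** A code of length $n$ has messages $W_k$ uniform on $\{1,\dots,M_k\}$, $k=1,2$, with $W_1,W_2,S^n$ independent. The inputs are $X_1^n=f_1(W_1)$ and $X_2^n=f_2(W_1,W_2,S^n)$. Receiver 1 estimates $W_1$ from $Y^n$. Receiver 2 estimates $(W_1,W_2)$ from $(Z^n,S^n)$, except in Section 5, where it has only $Z^n$.

A pair $(R_1,R_2)$ is *achievable* if there are codes with $M_k\ge 2^{nR_k}$ whose average error probability tends to zero. The *capacity region* is the closure of the set of achievable pairs. Rates are nonnegative, logarithms have base 2, and $S_i^n=(S_i,\dots,S_n)$.

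We call a distribution *admissible* if it has the form $P_{X_1}P_SP_{UX_2|X_1S}P_{YZ|X_1X_2S}$, and we then write

$$A(U)=I(X_1U;Y)-I(U;S|X_1),$$

$$B(U)=I(X_2;Z|X_1US)=H(Z|X_1US)-H(Z|X_1X_2S).$$

## 3 Discrete Memoryless Channels

We first state two lemmas, one for each direction.

**Lemma 1 (Inner Bound).** *For every admissible distribution with finite $U$, the capacity region contains all rate pairs satisfying*

$$R_1\le A(U),\tag{1}$$

$$R_2\le I(X_2;Z|X_1S),\tag{2}$$

$$R_1+R_2\le I(X_1X_2;Z|S),\tag{3}$$

$$R_1+R_2\le A(U)+B(U).\tag{4}$$

*Proof.* The codeword for $U$ carries $W_1$ and the residue of $W_2$ modulo $\lceil 2^{n(A(U)-R_1)}\rceil$. Receiver 1 needs (1). At receiver 2, a wrong message pair shares either $(X_1,S)$, or only $S$, or $(X_1,U,S)$ with the true pair. These cases give (2), (3) and (4). See Appendix A for the details. ∎

Given any encoders, let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $X_1,X_2,S,Y,Z$ be the letters at time $T$, and put

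$$K=(T,W_1,Y^{T-1},S_{T+1}^n),\qquad K'=(K,Z_{T+1}^n).$$

Both $U=K$ and $U=K'$ give admissible distributions. Indeed, $S$ is independent of $(T,W_1)$, which determines $X_1$. Also, the channel is memoryless and has no feedback, so given $(X_1,X_2,S,K')$ the pair $(Y,Z)$ follows the channel law.

**Lemma 2.** *For every discrete memoryless channel and all encoders,*

$$I(W_1;Y^n)+I(W_2;Z^n|W_1S^n)\le n\,[A(K')+B(K')].\tag{5}$$

*Proof.* We pass from $H(S^nZ^n|W_1)$ to $H(Y^n|W_1)$ one coordinate at a time. See Appendix B. ∎

We now obtain [4, Theorem 12].

**Theorem 1 (Capacity).** *For the discrete memoryless channel with state known noncausally at transmitter 2 and at receiver 2, the capacity region is the set of rate pairs that satisfy (1)–(4) for some admissible distribution with $|\mathcal U|\le|\mathcal X_1||\mathcal X_2||\mathcal S|+1$.*

*Proof.* Lemma 1 gives achievability. Conversely, let $(R_1,R_2)$ be achievable. By Fano's inequality, for some $\epsilon_n\to0$,

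$$
\begin{aligned}
nR_1&\le I(W_1;Y^n)+n\epsilon_n,\\
nR_2&\le I(W_2;Z^n|W_1S^n)+n\epsilon_n,\\
n(R_1+R_2)&\le I(W_1W_2;Z^n|S^n)+n\epsilon_n.
\end{aligned}\tag{6}
$$

We have $H(Z^n|W_1S^n)\le nH(Z|X_1S)$ and $H(Z^n|S^n)\le nH(Z|S)$. Subtracting

$$H(Z^n|W_1W_2S^n)=nH(Z|X_1X_2S)\tag{7}$$

from each gives (2) and (3) up to $\epsilon_n$.

Next, (5) and (6) give

$$R_1+R_2\le A(K')+B(K')+2\epsilon_n.$$

Apply Lemma 2 again, with the same encoders and with $Z$ replaced by a constant. The second term on each side of (5) vanishes and $K'$ becomes $K$. Hence $I(W_1;Y^n)\le nA(K)$, and

$$R_1\le A(K)+\epsilon_n.$$

In the original channel, let $U$ be whichever of $K$ and $K'$ has the larger value of $A$. Conditioning reduces entropy, so $B(K)\ge B(K')$, and thus $B(U)\ge B(K')$. Therefore $U$ satisfies both (1) and (4) up to $2\epsilon_n$.

It remains to bound $|\mathcal U|$. The support lemma [11, Appendix C] states that, given $k$ continuous functions on the simplex of distributions on a finite set, any mixture can be replaced by a mixture of at most $k$ distributions with the same $k$ averages. Apply it to the distributions $P_{X_1X_2S|U=u}$. As functions take all but one of their entries, together with

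$$H(S|X_1,U=u)-H(Y|X_1,U=u)\quad\text{and}\quad H(Z|X_1,S,U=u).$$

This preserves $P_{X_1X_2S}$, $A(U)$ and $B(U)$, and uses at most $|\mathcal X_1||\mathcal X_2||\mathcal S|+1$ values of $U$.

On this fixed alphabet the admissible distributions form a compact set, and the bounds are continuous. A limit point as $n\to\infty$ therefore satisfies (1)–(4) exactly. The same compactness shows that the stated region is closed. ∎

## 4 Gaussian Channels

We next consider

$$Y_i=X_{1i}+aX_{2i}+S_i+N_{1i},\qquad Z_i=bX_{1i}+X_{2i}+cS_i+N_{2i},$$

with i.i.d. state $S_i\sim\mathcal N(0,Q)$ and i.i.d. noises $N_{ki}\sim\mathcal N(0,1)$ independent of the state and messages. The inputs satisfy $\frac1n\sum_iX_{ki}^2\le P_k$, and $P_1,P_2,Q>0$.

Let $C(x)=\frac12\log(1+x)$. For $\rho=(\rho_{21},\rho_{2s})$ in the closed unit disc, put

$$
\begin{aligned}
P_0&=(1-\rho_{21}^2-\rho_{2s}^2)P_2,\\
G_1&=C\!\left(\frac{(\sqrt{P_1}+a\rho_{21}\sqrt{P_2})^2}{a^2P_0+(\sqrt Q+a\rho_{2s}\sqrt{P_2})^2+1}\right)+C(a^2P_0),\\
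G_2&=C\!\left((b\sqrt{P_1}+\rho_{21}\sqrt{P_2})^2+P_0\right).
\end{aligned}
$$

The following is [4, Theorems 13 and 14], with $t$ in place of their $P_2''$.

**Theorem 2 (Capacity).** *Let the state be known noncausally at transmitter 2 and at receiver 2. If $|a|\le1$, the capacity region is the union over $\rho$ and $0\le t\le P_0$ of the rate pairs satisfying*

$$R_1\le G_1-C(a^2t),\qquad R_2\le C(t),\qquad R_1+R_2\le G_2.\tag{8}$$

*If $|a|>1$, it is the union over $\rho$ of the rate pairs satisfying*

$$R_2\le C(P_0),\qquad R_1+R_2\le\min\{G_1,G_2\}.\tag{9}$$

*Proof.* Achievability uses the code of Lemma 1 with dirty paper coding. Both converses follow from one inequality that needs no auxiliary variable. See Appendix C. ∎

## 5 State Known Only at Transmitter 2

Adding one layer to the code gives an inner bound when receiver 2 does not know the state.

**Theorem 3 (Inner Bound).** *For the discrete memoryless channel with state known noncausally only at transmitter 2, and every distribution $P_{X_1}P_SP_{UVX_2|X_1S}P_{YZ|X_1X_2S}$ with finite $U,V$, the capacity region contains all rate pairs satisfying*

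$$
\begin{aligned}
R_1&\le A(U),\\
R_2&\le I(UV;Z|X_1)-I(UV;S|X_1),\\
R_1+R_2&\le I(X_1UV;Z)-I(UV;S|X_1),\\
R_1+R_2&\le A(U)+I(V;Z|X_1U)-I(V;S|X_1U).
\end{aligned}\tag{10}
$$

*Proof.* See Appendix D. ∎

**Remark 1.** Take $U$ to be the pair of auxiliary variables called $(T,U)$ in [4, Theorem 1]. Then (10) becomes the first, third, fourth and fifth inequalities of that theorem. Theorem 3 therefore implies it, and shows that its second inequality and its side condition can be dropped.

## 6 Conclusion

We reproved the capacity theorems of [4] for state known at transmitter 2 and receiver 2, together with its main inner bound. Fixing the rate split in advance removed the elimination of rates. Stating the sum-rate bound without reference to decoders made the bound on $R_1$ a special case. We make no claim about the tightness of the inner bound when receiver 2 does not know the state.

# Appendix

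## A Proof of Lemma 1

We use the following sampling rule [6]. Let $q$ be a distribution on a finite set, and let the $\xi(u)$ be independent exponential variables of mean 1. Let $u^*$ minimize $\xi(u)/q(u)$, where division by zero gives $\infty$, and let $\tau$ be the minimum. The pair $(u^*,\tau)$ has density

$$q(u)e^{-q(u)r}\prod_{u'\ne u}e^{-q(u')r}=q(u)e^{-r}.$$

So $u^*$ has law $q$, and $\tau$ is exponential with mean 1. We also use $\Pr\{\xi(u)\le r\}\le r$.

Bold letters denote sequences of length $n$. We write $p$ for the $n$-fold product of the given distribution, and for its marginals and conditionals. Write $A=A(U)$, fix $\delta>0$, and set

$$M_k=\lceil2^{n(R_k-\delta)}\rceil,\qquad J=\lceil2^{n(A-R_1)}\rceil.$$

Since $R_1\le A$ and $R_2\ge0$,

$$
\begin{aligned}
\nu_1&:=(M_1-1)J\le2\cdot2^{n(A-\delta)},\\
\nu_2&:=M_2-1\le2^{n(R_2-\delta)},\\
\nu_3&:=(M_1-1)M_2\le2\cdot2^{n(R_1+R_2-\delta)},\\
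\nu_4&:=(M_2-1)/J\le2^{n(R_1+R_2-A-\delta)}.
\end{aligned}\tag{11}
$$

*Code construction.* Here $m$ and $w$ range over the two message sets, and $j$ over the residues modulo $J$. Each draw uses fresh randomness.

1. Draw $\mathbf x_1(m)$ from $p(\mathbf x_1)$.
2. Draw exponentials $\xi(m,j,\mathbf u)$ of mean 1, for all $\mathbf u\in\mathcal U^n$. For each $\mathbf s$, let $\mathbf u(m,j,\mathbf s)$ minimize $\xi(m,j,\mathbf u)/p(\mathbf u|\mathbf x_1(m),\mathbf s)$.
3. Draw $\mathbf x_2(m,w,\mathbf s)$ from $p(\mathbf x_2|\mathbf x_1(m),\mathbf u(m,w\bmod J,\mathbf s),\mathbf s)$.

*Encoding.* The transmitters send $\mathbf x_1(m)$ and $\mathbf x_2(m,w,\mathbf s)$.

*Decoding.* Receiver 1 minimizes the score $\xi(m,j,\mathbf u)/p(\mathbf u,\mathbf y|\mathbf x_1(m))$ over $(m,j,\mathbf u)$ and outputs $m$. Receiver 2 maximizes the likelihood $p(\mathbf z|\mathbf x_1(m),\mathbf x_2(m,w,\mathbf s),\mathbf s)$ over $(m,w)$.

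*Error analysis.* Suppose $(m,w)$ is sent, and let $j=w\bmod J$. By the sampling rule, the actual sequences $(\mathbf X_1,\mathbf S,\mathbf U,\mathbf X_2,\mathbf Y,\mathbf Z)$ have exactly the law $p$. Moreover $\xi(m,j,\mathbf U)=\tau\,p(\mathbf U|\mathbf X_1,\mathbf S)$, with $\tau$ exponential of mean 1. We condition on these sequences and on $\tau$, and denote them together by $\omega$.

At receiver 1, the true score is

$$\sigma=\tau\,\frac{p(\mathbf U|\mathbf X_1,\mathbf S)}{p(\mathbf U,\mathbf Y|\mathbf X_1)}.$$

Everything drawn for $m'\ne m$ is independent of $\omega$. So the conditional probability that some such $m'$ has a score at most $\sigma$ is at most

$$\nu_1\sum_{\mathbf x_1,\mathbf u}p(\mathbf x_1)\,\sigma\,p(\mathbf u,\mathbf Y|\mathbf x_1)=\nu_1\,\sigma\,p(\mathbf Y).$$

At receiver 2, the pairs $(m',w')\ne(m,w)$ fall into three classes.

| Wrong pair | Number, at most | Sequences $\mathbf D$ shared with the true pair |
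|---|---|---|
| $m'=m$, $w'\not\equiv w \pmod J$ | $\nu_2$ | $\mathbf X_1,\mathbf S$ |
| $m'\ne m$ | $\nu_3$ | $\mathbf S$ |
| $m'=m$, $w'\equiv w \pmod J$ | $\nu_4$ | $\mathbf X_1,\mathbf U,\mathbf S$ |

The other sequences of a wrong pair are generated from $\mathbf D$ with fresh randomness. Given $\omega$, its inputs thus have law $p(\mathbf x_1,\mathbf x_2|\mathbf D)$, and its likelihood has mean $p(\mathbf Z|\mathbf D)$. By Markov's inequality, it reaches the true likelihood with probability at most $p(\mathbf Z|\mathbf D)/p(\mathbf Z|\mathbf X_1,\mathbf X_2,\mathbf S)$. Altogether,

$$\Pr\{\text{error}\mid\omega\}\le\nu_1\sigma p(\mathbf Y)+\frac{\nu_2\,p(\mathbf Z|\mathbf X_1,\mathbf S)+\nu_3\,p(\mathbf Z|\mathbf S)+\nu_4\,p(\mathbf Z|\mathbf X_1,\mathbf U,\mathbf S)}{p(\mathbf Z|\mathbf X_1,\mathbf X_2,\mathbf S)}.\tag{12}$$

By the law of large numbers, $\frac1n\log$ of the coefficients of $\nu_1,\dots,\nu_4$ converge in probability to

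$$-A,\qquad -I(X_2;Z|X_1S),\qquad -I(X_1X_2;Z|S),\qquad -B(U).$$

By (11) and (2)–(4), the right side of (12) tends to zero in probability. Its law does not depend on $(m,w)$, and the left side is at most 1. Hence the error probability averaged over messages and codes tends to zero, and some deterministic code does at least as well as the average. Letting $\delta\to0$ completes the proof. ∎

## B Proof of Lemma 2

Put $K_i'=(W_1,Y^{i-1},S_{i+1}^n,Z_{i+1}^n)$ and $\phi_i=H(Y^iS_{i+1}^nZ_{i+1}^n|W_1)$. The chain rule gives

$$\phi_{i-1}-\phi_i=H(S_iZ_i|K'_i)-H(Y_i|K'_i),$$

and hence $\phi_0-\phi_n=n[H(SZ|K')-H(Y|K')]$. Since $S^n$ is independent of $W_1$, the left side of (5) equals

$$H(Y^n)-\phi_n+\phi_0-H(S^n)-H(Z^n|W_1W_2S^n).$$

By (7), $H(S^n)=nH(S)$ and $H(Y^n)\le nH(Y)$, this is at most $n$ times

$$[H(Y)-H(Y|K')]-[H(S)-H(S|K')]+[H(Z|K'S)-H(Z|X_1X_2S)].$$

The last expression is $A(K')+B(K')$, because $X_1$ is a function of $K'$ and is independent of $S$. ∎

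## C Proof of Theorem 2

In this appendix, single letters refer to the Gaussian input

$$X_2=\rho_{21}\sqrt{P_2/P_1}\,X_1+\rho_{2s}\sqrt{P_2/Q}\,S+X_0,\tag{13}$$

where $X_1\sim\mathcal N(0,P_1)$, $X_0\sim\mathcal N(0,P_0)$ and $S$ are independent. Then $Y=\lambda X_1+\kappa S+aX_0+N_1$, with $\lambda=1+a\rho_{21}\sqrt{P_2/P_1}$ and $\kappa=1+a\rho_{2s}\sqrt{P_2/Q}$. Computing variances gives

$$G_1=I(X_1;Y)+I(X_2;Y|X_1S),\qquad G_2=I(X_1X_2;Z|S),\qquad C(P_0)=I(X_2;Z|X_1S).$$

*Achievability.* As in [4], split $X_0=X'+X''$ into independent Gaussians of variances $P_0-t$ and $t$. Following [3], let

$$U=X'+\beta\kappa S,\qquad \beta=\frac{a(P_0-t)}{a^2P_0+1}.$$

The variable $U-\beta(Y-\lambda X_1)=X'-\beta(aX_0+N_1)$ is uncorrelated with $(X_1,S,Y)$, and hence independent of it. Thus $I(U;S|X_1Y)=0$, and

$$A(U)=I(X_1;Y)+I(U;Y|X_1S)=G_1-C(a^2t),\qquad B(U)=C(t).$$

So (8) implies (1)–(4), and so does (9) when $t=0$.

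The code of Appendix A applies to this distribution with three changes.

1. Unless $U$ is constant, replace the points $(\mathbf u,\xi(m,j,\mathbf u))$, for each $(m,j)$, by a unit-intensity Poisson process on $\mathbb R^n\times(0,\infty)$, as in [6], [7]. For a positive density $q$, the points $(\mathbf u,\xi/q(\mathbf u))$ form a Poisson process of intensity $q(\mathbf u)\,d\mathbf u\,dr$. So the minimizer has density $q$, and the minimum is exponential with mean 1. The expected number of points with $\xi\le g(\mathbf u)$ is $\int g$, so the sum in the analysis of receiver 1 becomes an integral.
2. The input $X_2$ is a linear function of $(X_1,U,S)$ plus the independent variable $X''$. In step 3 of the construction, it therefore suffices to draw one sequence $\mathbf x''(m,w)$ for each message pair.
3. Design the code with $(P_1,P_2,t)$ multiplied by $\theta<1$, and send the zero sequence whenever an input would violate its constraint. By the law of large numbers, this adds a vanishing term to the error probability. The rate bounds are continuous as $\theta\to1$.

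*Converse.* Given a code, define

$$\rho_{21}=\frac{\sum_i\mathbb E[X_{1i}X_{2i}]}{n\sqrt{P_1P_2}},\qquad \rho_{2s}=\frac{\sum_i\mathbb E[X_{2i}S_i]}{n\sqrt{P_2Q}}.$$

Take the time-averaged second-moment matrix of $(X_{1i},X_{2i},S_i)$ and raise its diagonal to $(P_1,P_2,Q)$. The result is positive semidefinite, and $\mathbb E[X_{1i}S_i]=0$. So $\rho$ lies in the unit disc, and the raised matrix is the covariance matrix of the Gaussian input (13).

Let $(\Theta,\Gamma)$ be any of $(Y,\emptyset)$, $(S,(X_1,Y))$, $(Z,S)$ and $(Z,(X_1,S))$. Let $\ell$ be the linear function with $\ell(\Gamma)=\mathbb E[\Theta|\Gamma]$ under (13). Then

$$h(\Theta^n|\Gamma^n)\le\frac n2\log\Big(\frac{2\pi e}{n}\sum_i\mathbb E(\Theta_i-\ell(\Gamma_i))^2\Big)\le n\,h(\Theta|\Gamma).\tag{14}$$

The first step is the Gaussian maximum-entropy bound. The second holds because raising the diagonal cannot decrease the mean square of a linear form.

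Define $t$ by $I(X_2^n;Z^n|W_1S^n)=nC(t)$. By (6) and (14),

$$0\le t\le P_0,\qquad R_2\le C(t)+\epsilon_n,\qquad R_1+R_2\le G_2+\epsilon_n.$$

For receiver 1 we separate the state as in the converse of [12]. Since $X_1^n$ is a function of $W_1$, (14) gives

$$
\begin{aligned}
I(W_1;Y^n)&=I(W_1S^n;Y^n)-I(S^n;Y^n|W_1)\\
&\le n[h(Y)-h(S)+h(S|X_1Y)]-h(Y^n|W_1S^n)\\
&=nG_1-I(X_2^n;Y^n|W_1S^n).
\end{aligned}\tag{15}
$$

The last step holds because the bracket equals $I(X_1;Y)+h(Y|X_1S)=G_1+h(N_1)$.

Given $(W_1,S^n)$, the outputs are known shifts of $aX_2^n+N_1^n$ and $X_2^n+N_2^n$. If $|a|>1$, the second is a stochastically degraded version of the first. The mutual information subtracted in the last line of (15) is then at least $nC(t)$, so $R_1+R_2\le G_1+2\epsilon_n$.

If $|a|\le1$, we use Bergmans' argument [13]. The conditional entropy power inequality [11, Section 2.2] states that $2^{(2/n)h(\cdot|W)}$ is superadditive over sums of random $n$-vectors that are conditionally independent given $W$ and have conditional densities. For $0<|a|<1$, apply it to $a(X_2^n+N_2^n)$ and independent white Gaussian noise of variance $1-a^2$. This gives

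$$2^{(2/n)h(Y^n|W_1S^n)}\ge2\pi e\,[a^2(1+t)+1-a^2].$$

Hence $I(X_2^n;Y^n|W_1S^n)\ge nC(a^2t)$, which is also immediate for $|a|\in\{0,1\}$. Therefore $R_1\le G_1-C(a^2t)+\epsilon_n$.

The parameters $(\rho,t)$ range over a compact set. So the stated regions are closed, and a limit point as $n\to\infty$ gives (8) or (9). ∎

## D Proof of Theorem 3

Keep $M_1,M_2,J$, steps 1 and 2, and receiver 1 from Appendix A. Draw further independent exponentials $\eta(m,w,\mathbf v)$ of mean 1. For each $(m,w,\mathbf s)$, choose $\mathbf v$ to minimize

$$\eta(m,w,\mathbf v)\big/p\big(\mathbf v\,|\,\mathbf x_1(m),\mathbf u(m,w\bmod J,\mathbf s),\mathbf s\big),$$

and draw $\mathbf x_2(m,w,\mathbf s)$ from $p(\mathbf x_2|\mathbf x_1,\mathbf u,\mathbf v,\mathbf s)$ at the chosen sequences. The actual sequences again have law $p$, and the analysis of receiver 1 is unchanged.

Let $L_1=2^{n(I(U;S|X_1)+\delta/3)}$ and $L_2=2^{n(I(V;S|X_1U)+\delta/3)}$. Call $(m,w,\mathbf u,\mathbf v)$ *listed* if

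$$\xi(m,w\bmod J,\mathbf u)\le L_1\,p(\mathbf u|\mathbf x_1(m)),\qquad \eta(m,w,\mathbf v)\le L_2\,p(\mathbf v|\mathbf x_1(m),\mathbf u).$$

Receiver 2 outputs the messages of a listed tuple that maximizes $p(\mathbf z|\mathbf x_1(m),\mathbf u,\mathbf v)$.

For the true tuple, the two left sides equal $\tau\,p(\mathbf U|\mathbf X_1,\mathbf S)$ and $\tau'p(\mathbf V|\mathbf X_1,\mathbf U,\mathbf S)$, with $\tau,\tau'$ exponential of mean 1. By the law of large numbers, it is listed with probability tending to one.

Include $\mathbf V$ and $\tau'$ in $\omega$. Given $\omega$ and the codewords $\mathbf x_1(\cdot)$, every $\xi$ other than $\xi(m,j,\mathbf U)$ still satisfies $\Pr\{\xi\le r\}\le r$, since it is at most conditioned to exceed a threshold. The variables $\eta$ of wrong message pairs are independent of $\omega$, of these codewords and of all the $\xi$.

Hence the sum of the likelihoods of the listed tuples with $(m',w')\ne(m,w)$ has conditional mean at most

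$$\nu_2L_1L_2\,p(\mathbf Z|\mathbf X_1)+\nu_3L_1L_2\,p(\mathbf Z)+\nu_4L_2\,p(\mathbf Z|\mathbf X_1,\mathbf U).\tag{16}$$

The middle term covers $m'\ne m$. The last covers $m'=m$ with $(w'\bmod J,\mathbf u')=(j,\mathbf U)$, and the first covers the other tuples with $m'=m$.

By Markov's inequality, the conditional probability that one of these tuples reaches the true likelihood is at most (16) divided by $p(\mathbf Z|\mathbf X_1,\mathbf U,\mathbf V)$. By (10), (11) and the law of large numbers, each of the three resulting terms is at most $2^{-n\delta/4}$ with probability tending to one. We conclude as in Appendix A. ∎
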